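# Minimax Multi-Rate Pulsing for Time-of-Flight Mass Spectrometry under Poisson Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Overlapping the pulses of a time-of-flight mass spectrometer collects more ions, but it exposes weak peaks to the shot noise of strong ones. We determine how well this conflict can be resolved in an idealized Poisson model, for spectra $x\in\mathbb R_+^n$ of arbitrary dynamic range. Suppose first that there is no background and that the acquisition time $T$ tends to infinity. We show that no pulse train chosen without feedback estimates $x_j$ with mean squared error below $\frac1T\sum_i\min(x_i,x_j)$, on average over the positions of the peaks. We then give a firing rule that comes within a factor $H_n=1+\frac12+\dots+\frac1n$ of this benchmark for every peak of every spectrum. This constant is exactly optimal, even among instruments with feedback. The rule mixes all pulse rates, and we show that every fixed Bernoulli rate can be polynomially slower. Finally, we treat acquisitions as short as $n\operatorname{polylog}n$ with a known background. For $k$-sparse spectra and peaks above an explicit detection floor, a randomized sweep through the rates comes within the optimal factor $(1+o(1))\ln k$ of the corresponding benchmark as $k\to\infty$.

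## I. INTRODUCTION

In *time-of-flight mass spectrometry* (TOFMS), an electric pulse launches a packet of ions down a drift tube and a detector records their arrivals. The mean numbers of ions per pulse at the $n$ possible flight times form the *spectrum* $x$. The counts are noisy, so many pulses must be combined.

A conventional instrument fires once every $n$ samples. After $T$ samples it estimates $x_j$ with variance $nx_j/T$. A Hadamard instrument [1] fires in half of all time slots, and linear inversion gives variance about $2\sum_i x_i/T$ [2], [3]. This is far better for strong peaks and can be far worse for weak ones. Randomized pulsing at intermediate rates was developed by Ibrahimi, Montanari, and Moore [4]. Moore, Massimino, and Davenport [5] asked how often such an instrument should fire. From an expander-graph analysis and simulations, they proposed a rate of order $1/k$ for a $k$-sparse spectrum and predicted an acceleration of $n/k$.

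Here we optimize over all pulse trains and ask for the precision of each individual peak. Without background, the answer is governed by

$$V_j(x)=\sum_{i=1}^n\min(x_i,x_j). \tag{1}$$

The conventional variance is proportional to $\sum_i x_j$ and the Hadamard variance to $\sum_i x_i$, so (1) takes the better of the two term by term. We prove the following.

- For long acquisitions without feedback, $V_j/T$ bounds the mean squared error from below, on average over the positions of the peaks (Theorem 1).
- For long acquisitions without background, one pulse train attains $H_nV_j/T$ for all $x$ and $j$. No instrument has a smaller constant, and the optimal pulse statistics are unique among fixed trains (Theorem 2).
- With a known background and $T\ge n\operatorname{polylog}n$, the optimal constant for $k$-sparse spectra is $(1+o(1))\ln k$, for peaks above a detection floor (Theorem 3).
- For long acquisitions without background, the best acceleration at equal summed root-mean-square error is of order $n\|x\|_{1/2}/\|x\|_{1/3}$. This is $n/k$ for $k$ equal peaks. For other spectra, every fixed rate can miss it by a polynomial factor (Theorem 4).

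Earlier work on multiplexing under shot noise optimizes the density of a code [6], [7], computes filters for known component spectra [8], or improves the inversion by maximum likelihood [9]. Minimax rates for sparse Poisson inverse problems appear in [10]. The closest guarantees are those of Hunt et al. [11] for Bernoulli matrices and random convolutions. At rate $p$, their Bernoulli analysis has squared noise level at least of order $(x_j/p+\sum_{i\ne j}x_i)\log n/T$ in coordinate $j$. This grows without bound with the strongest peak, whereas (1) does not.

Several of our ingredients have precedents. Logarithmically spaced rates go back to Fisher's analysis of dilution series [12]. Relying on measurements that avoid the largest coordinates is familiar from sketching [13], and [4] assigns each impact to its strongest candidate bin. The weights $\mu$ of Section IV are those of the Hart–Mas-Colell potential in cooperative game theory [14].

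## II. A MODEL FOR THE PRECISION OF MULTI-PULSE TOFMS

Let $n\ge2$ and $x\in\mathbb R_+^n$. Let $a_t\in\{0,1\}$ indicate a pulse at time $t$, with $a_t=0$ for $t\le0$. The bins that can contribute to sample $t$ form the *window* $R_t=\{j\in[n]:a_{t-j+1}=1\}$. Writing $x(R)=\sum_{i\in R}x_i$, we use the observation model of [5]:

$$y_t\sim\text{Poisson}(\lambda_t),\qquad \lambda_t=x(R_t)+\gamma,\qquad t=1,\dots,T. \tag{2}$$

The background $\gamma\ge0$ is known, and (2) is the law of $y_t$ given the pulses so far and the earlier counts.

A *scheme* consists of a possibly randomized rule for the pulses and an estimator $\hat x$. It uses *feedback* if $a_t$ depends on $y_1,\dots,y_{t-1}$. Its mean squared error is $M_j(x)=\mathbb E_x(\hat x_j-x_j)^2$.

For $B\subseteq[n]\setminus\{j\}$, define

$$V_j(x;B)=(|B|+1)(x_j+\gamma)+\sum_{i\notin B\cup\{j\}}x_i,$$

$$V_j(x)=\min_BV_j(x;B)=x_j+\gamma+\sum_{i\ne j}\min(x_i,x_j+\gamma). \tag{3}$$

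This agrees with (1) when $\gamma=0$.

A constant estimator is perfect at a single spectrum, so we take worst cases over small neighborhoods. For $0<\eta<1$, let $M_j^\eta(x)$ be the supremum of $M_j(x')$ over all $x'$ with $|x_i'-x_i|\le\eta x_i$ for every $i$. Given one scheme for each $T$, the *asymptotic variance* is

$$v_j(x)=\lim_{\eta\to0}\ \limsup_{T\to\infty}\ T\,M_j^\eta(x). \tag{4}$$

Throughout, $C$ denotes an absolute constant that may change from line to line.

## III. LIMITS ON ANY PULSE TRAIN

Our lower bounds allow biased estimators that know the support of $x$.

**Theorem 1.** *Let $\gamma\ge0$, and let $x$ have support $S$.*

*(a) Every scheme, with or without feedback, satisfies*

$$\sum_{j\in S}\frac{x_j}{M_j^\eta(x)}\le\frac{T}{1-\eta}+\sum_{j\in S}\frac{\pi^2}{\eta^2x_j},\qquad\text{and hence}\qquad\sum_{j\in S}\frac{x_j}{v_j(x)}\le1. \tag{5}$$

*(b) Fix $T$, $k\le n$, and $u>0$. Suppose that a scheme, with or without feedback, satisfies $M_j\le\kappa V_j/T$ at every peak of every $k$-sparse spectrum whose nonzero entries exceed $u$. Then $\kappa\ge H_k$.*

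*(c) Consider schemes without feedback, and let $j\in S$. Let $\sigma$ be a uniformly random permutation of $[n]$, and put $x^\sigma_{\sigma(i)}=x_i$. Then*

$$\mathbb E_\sigma\,v_{\sigma(j)}(x^\sigma)\ge V_j(x).$$

*Moreover, consider any test between $x^\sigma$ and the same spectrum with peak $\sigma(j)$ deleted, even one that knows $x$ and $\sigma$. The sum of its two error probabilities, averaged over $\sigma$, is at least $\frac12\exp(-Tx_j^2/V_j(x))$.*

*Proof.* (a) The pulse rule contributes no factor depending on $x$ to the likelihood. The score for $x_j$ is therefore $\sum_t\mathbf 1_{j\in R_t}(y_t/\lambda_t-1)$. Its terms are martingale differences, so the Fisher information is

$$I_j(x)=\mathbb E_x\sum_{t:\,j\in R_t}\frac1{\lambda_t}.$$

In particular, $\sum_{j\in S}x_jI_j(x)\le T$.

The van Trees inequality [15] bounds the Bayes mean squared error of a scalar parameter below by $1/(\bar I+J)$. Here $\bar I$ is the average Fisher information, and $J$ is the information of the prior. The squared-cosine prior on an interval of half-width $h$ has $J=\pi^2/h^2$.

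Draw the coordinates $x_j'$, $j\in S$, independently from these priors, centered at $x_j$ with $h=\eta x_j$. Applying the inequality conditionally on the other coordinates, and then Jensen's inequality, gives

$$\frac1{M_j^\eta(x)}\le\mathbb E\,I_j(x')+\frac{\pi^2}{\eta^2x_j^2}. \tag{6}$$

Multiply by $x_j$, use $x_j\le x_j'/(1-\eta)$ in the first term on the right, and sum over $j$. This proves (5).

(b) Take $x_j=cj^{-\alpha}$ for $j\le k$ and $x_j=0$ otherwise, where $\alpha>1$. Comparing the tail with an integral gives

$$V_j(x)\le\frac{\alpha}{\alpha-1}\,jx_j+j\gamma. \tag{7}$$

For large $c$, the hypothesis implies $M_j^\eta(x)\le\kappa(1+\eta)V_j(x)/T$. Insert this in (5), and let $c\to\infty$ and then $\eta\to0$. We obtain $\kappa\ge(1-1/\alpha)H_k$. Now let $\alpha\to\infty$.

(c) Without feedback, $I_j(x')\le I_j(x)/(1-\eta)$. Thus (6) implies

$$v_j(x)\ge\limsup_{T\to\infty}T/I_j(x). \tag{8}$$

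Fix $t$ and let $R=\sigma^{-1}(R_t)$. The law of $R$ is invariant under permutations. Put $u_j=x_j+\gamma$ and $u_i=\min(x_i,u_j)$ for $i\ne j$. For $u_i>0$, define $g_i=\mathbb E[\mathbf 1_{i\in R}/u(R)]$, so that $\sum_iu_ig_i\le1$.

If a set contains $j$ but not $i$, then replacing $j$ by $i$ does not increase $u(R)$. Hence $g_j\le g_i$, and so

$$g_j\le\frac1{\sum_iu_i}=\frac1{V_j(x)}.$$

Since $x(R)+\gamma\ge u(R)$, summing over $t$ gives $\mathbb E_\sigma I_{\sigma(j)}(x^\sigma)\le T/V_j(x)$. The first claim follows from (8) and Jensen's inequality.

For the second claim, condition on $\sigma$ and the pulses. Let $\lambda_t'$ be the intensities after deletion. The squared Hellinger affinity of the two laws is

$$\exp\Big(-\sum_t\big(\sqrt{\lambda_t}-\sqrt{\lambda_t'}\big)^2\Big)\ge\exp\Big(-x_j^2\sum_{t:\,\sigma(j)\in R_t}\frac1{\lambda_t}\Big).$$

By Le Cam's inequality, the two error probabilities sum to at least half this quantity. Averaging with Jensen's inequality completes the proof. $\square$

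## IV. AN EXACTLY OPTIMAL FIRING RULE

Let $c_t=a_{t-1}+\dots+a_{t-n+1}$ be the number of packets still in flight. The *harmonic rule* fires with probability

$$\mathbb P(a_t=1\mid\text{past})=\begin{cases}c_t/n&\text{if }c_t\ge1,\\ 1&\text{if }c_t=0.\end{cases}$$

It has no tuning parameter and does not use the detector output. Its local pulse rate wanders over all scales between $1/n$ and $1$.

**Theorem 2.** *Let $\gamma=0$. For almost every pulse train generated by the harmonic rule, there are estimators, not depending on $x$, such that*

$$v_j(x)\le H_n\sum_{i=1}^n\min(x_i,x_j)\qquad\text{for all }x\in\mathbb R_+^n\text{ and }j\in[n]. \tag{9}$$

*No family of schemes, even with feedback, satisfies (9) with a smaller constant. Moreover, if a fixed infinite pulse train admits estimators satisfying (9), then each nonempty window $R$ occurs in it with limiting frequency $\mu(R)/H_n$, where*

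$$\mu(R)=\frac{(|R|-1)!\,(n-|R|)!}{n!}.$$

*Proof.* We first find the window frequencies of the harmonic rule. Write $\mu_r$ for the value of $\mu$ on sets of size $r$, and set $\mu_0=0$. The total mass is $\sum_{r\ge1}\binom nr\mu_r=H_n$.

A pattern of $n-1$ consecutive slots containing $c$ pulses has mass $\mu_c+\mu_{c+1}$, whichever end of the window is summed out. The rule extends this pattern by a pulse with probability exactly $\mu_{c+1}/(\mu_c+\mu_{c+1})$. Hence $\mu/H_n$ is stationary for the Markov chain $R_t$ on nonempty windows.

This chain is irreducible. By not firing until forced to, we reach $\{1\}$ from any window. The next $n-1$ slots then take any prescribed values with positive probability, so every nonempty window can be reached. The window frequencies therefore converge almost surely to $\mu/H_n$. Fix a train for which they do.

We next construct unbiased weights. Since $\mu(R)=\int_0^1p^{|R|-1}(1-p)^{n-|R|}dp$, any disjoint sets $F\ne\emptyset$ and $B$ satisfy

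$$\mu\{R:F\subseteq R,\ R\cap B=\emptyset\}=\int_0^1p^{|F|-1}(1-p)^{|B|}\,dp. \tag{10}$$

Fix $j$ and $B\not\ni j$, let $b=|B|$, and define

$$w(R)=\begin{cases}0&\text{if }R\cap B\ne\emptyset,\\ b+1&\text{if }R\cap B=\emptyset\text{ and }j\in R,\\ -1&\text{if }R\cap B=\emptyset\text{ and }j\notin R.\end{cases}$$

Consider the windows that avoid $B$, and let $i\notin B\cup\{j\}$. By (10), those containing $j$ have mass $\frac1{b+1}$. Those containing both $i$ and $j$ have mass $\frac1{(b+1)(b+2)}$, and those containing $i$ but not $j$ have mass $\frac1{b+2}$. Comparing coefficients of each coordinate of $x$ gives the two identities

$$\sum_R\mu(R)w(R)\,x(R)=x_j,\qquad\sum_R\mu(R)w(R)^2\,x(R)=V_j(x;B). \tag{11}$$

To choose $B$, let $\tilde x_i$ be the average count among the first $\lfloor\sqrt T\rfloor$ samples that have window $\{i\}$, and take $B=\{i:\tilde x_i>\tilde x_j\}$. Let $\bar y_R$ be the average count among the remaining samples that have window $R$. All these averages exist for large $T$. Set

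$$\hat x_j=\sum_R\mu(R)w(R)\,\bar y_R.$$

Given $B$, the identities (11) show that $\hat x_j$ is unbiased with variance at most $(1+o(1))H_nV_j(x;B)/T$. The $o(1)$ depends only on the train.

A bin $i$ placed on the wrong side of $j$ increases $V_j(x;B)$ by $|x_i-x_j|$, which is then at most $|\tilde x_i-x_i|+|\tilde x_j-x_j|$. The expectation of this tends to zero uniformly on bounded sets of spectra. This proves (9).

For optimality, take $x_j=j^{-\alpha}$ for all $j\le n$. If $v_j\le\kappa V_j$ for every $j$, then (5) and (7) give $\kappa\ge(1-1/\alpha)H_n$. Let $\alpha\to\infty$.

Finally, suppose that a fixed train satisfies (9), and let $\nu$ be any subsequential limit of its window frequencies. For the same spectra, (7) and (8) give

$$\sum_{R\ni j}\nu(R)\frac{x_j}{x(R)}\ge\frac{x_j}{v_j(x)}\ge\frac{1-1/\alpha}{jH_n}.$$

As $\alpha\to\infty$, this becomes $\nu\{R\ne\emptyset:\min R=j\}\ge1/(jH_n)$. These events are disjoint and the bounds sum to one, so equality holds throughout.

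The same argument applies to every ordering of the bins. Hence $\nu\{R:R\cap B\ne\emptyset\}=H_{|B|}/H_n$ for every $B$. These values determine $\nu$ by inclusion–exclusion, and by (10) they agree with those of $\mu/H_n$. $\square$

The weights have a simple interpretation. Rank the bins by abundance and credit each detected ion to the strongest bin in its window. Up to normalization, the estimate for rank $r$ is $r$ times its own credit minus the credits of all weaker bins.

## V. SHORT ACQUISITIONS WITH BACKGROUND

The estimator above waits until every window has occurred, which takes time exponential in $n$. We now show that a polylogarithmic number of flight periods is enough. Define

$$V(u)=u+\gamma+\sum_i\min(x_i,u+\gamma).$$

The function $V$ is increasing, and $u^2/V(u)$ increases strictly from $0$ to $\infty$. Also, $V_j(x)\le V(x_j)\le2V_j(x)$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\gamma\ge0$, $1\le k\le n$, $0<\epsilon\le1/C_0$, and $T\ge2$. Put $\ell=\ln T$ and suppose that $T\ge C_0\,n(\ell/\epsilon)^8$. Then there is a randomized scheme without feedback, depending only on $(n,k,T,\gamma,\epsilon)$ and using $\operatorname{poly}(T)$ arithmetic operations, for which the following holds.*

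*Let $x$ have at most $k$ nonzero entries, and let its detection floor $\delta>0$ solve $T\delta^2=C_0(\ell/\epsilon)^3V(\delta)$. Then*

$$M_j(x)\le(1+C_0\epsilon)\,\ln(k/\epsilon^2)\,\frac{V_j(x)}T\qquad\text{whenever }x_j\ge\delta. \tag{12}$$

*With probability at least $1-T^{-6}$, all other bins satisfy $0\le\hat x_j\le3\delta$.*

For $k\to\infty$ and $\epsilon=1/\ln k$, the constant in (12) is $(1+o(1))\ln k$. Sufficiently strong peaks always lie above the floor, so this constant is optimal by Theorem 1(b).

A peak lies above the floor once $Tx_j^2/V_j(x)\ge2C_0(\ell/\epsilon)^3$. By Theorem 1(c), schemes without feedback cannot reliably detect a randomly placed peak while this ratio stays bounded. When $\gamma=0$, we have $\delta\le C_0(\ell/\epsilon)^3(k+1)/T$, however strong the other peaks are.

The scheme is built from *sweeps*. Put $\Lambda=\ln(k/\epsilon^2)$ and $Q=\lceil\Lambda/\epsilon\rceil$, and define

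$$z_q=\ln(\epsilon/k)+(q-1)\epsilon,\qquad p_q=\frac{e^{z_q}}{1+e^{z_q}}.$$

A sweep of size $N$ has $Q$ consecutive blocks. Block $q$ consists of $N+n$ independent Bernoulli($p_q$) slots. We retain its last $N$ samples, which depend only on its own pulses. Note that $p_q(1-p_q)\ge e^{-|z_q|}/4\ge\epsilon/(4n)$ for $q\le Q$.

Given $B$ of size $b$ and $j\notin B$, call a retained sample *clean* if its window avoids $B$. Call block $q$ *usable* if $(1-p_q)^b\ge\epsilon$. In each usable block, regress the clean counts by ordinary least squares on an intercept and the indicators $\mathbf 1_{i\in R_t}$, $i\notin B$. Let $\hat x_j(B)$ be the weighted average of the fitted coefficients of bin $j$, with weights proportional to

$$\rho_q=p_q(1-p_q)^{b+1}.$$

If this is undefined, set $\hat x_j(B)=0$.

**Lemma 1.** *Under the hypotheses of Theorem 3, let $N\le T$ be a multiple of $2n$ with $N\ge Cn(\ell/\epsilon)^5$. Fix $B$ with $b=|B|\le k$, a bin $j\notin B$, and $u>0$. Suppose that $x_j+\gamma\le u$ and that $x_i\le2u$ for all $i\notin B$. Put $W=\sum_{i\notin B\cup\{j\}}x_i$. With probability at least $1-T^{-12}$ over the pulses, $\hat x_j(B)$ is conditionally unbiased with conditional variance at most*

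$$(1+C\epsilon)\,\frac\epsilon N\,\big((b+1)u+W\big).$$

*Proof.* Fix a usable block with rate $p$. Put $s^2=p(1-p)$, $\chi=(1-p)^b\ge\epsilon$, and $\tau=\epsilon^2/\ell$. Let $\phi_t\in\mathbb R^{n+1}$ have coordinate $0$ equal to $1$ and coordinate $i$ equal to $(\mathbf 1_{i\in R_t}-p)/s$. Then $\mathbb E\phi_t\phi_t^\top=I$.

We claim that any fixed function $f$ from windows to $[0,1]$ satisfies, with probability at least $1-T^{-18}$,

$$\Big\|\frac1N\sum_tf(R_t)\phi_t\phi_t^\top-\mathbb E\big[f(R_t)\phi_t\phi_t^\top\big]\Big\|\le\tau. \tag{13}$$

Split the retained samples into groups of $n$ consecutive samples, and let $X_g$ be the sum of $f(R_t)\phi_t\phi_t^\top$ over group $g$. The odd groups use disjoint pulses and so are independent. The same holds for the even groups.

We have $0\preceq X_g\preceq U^\top U$, where $U$ consists of a column of ones and an $n\times n$ Toeplitz matrix. The latter is a submatrix of a circulant generated by $2n-1$ independent centered variables. These have variance one and magnitude at most $1/s\le2\sqrt{n/\epsilon}$. Apply the scalar Bernstein inequality to the real and imaginary parts of the circulant's eigenvalues. It gives

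$$\|X_g\|\le K:=Cn\ell^2/\epsilon$$

except with probability $T^{-20}$. Since $\|X_g\|\le T^4$ always, the truncation $X_g'=X_g\mathbf 1_{\|X_g\|\le K}$ changes the mean by at most $T^{-16}$. Also, $\mathbb E(X_g')^2\preceq K\,\mathbb EX_g\preceq KnI$.

The matrix Bernstein inequality [16] states that independent centered symmetric $d\times d$ matrices $Y_g$ with $\|Y_g\|\le K$ and $\|\sum_g\mathbb EY_g^2\|\le\omega$ satisfy

$$\mathbb P\Big(\Big\|\sum_gY_g\Big\|\ge r\Big)\le2d\exp\Big(-\frac{r^2}{2\omega+2Kr/3}\Big).$$

Apply it to $X_g'-\mathbb EX_g'$ within each parity class, with $\omega=KN$ and $r=\tau N/4$. The exponent has magnitude at least $\tau^2N/(CK)$, which exceeds $22\ell$ by the hypothesis on $N$. This proves (13).

Next, on clean samples $\lambda_t$ is at most $u+x(R_t\setminus(B\cup\{j\}))$. The second term has mean $pW$ and is a sum of independent variables in $[0,2u]$. By Bernstein's inequality, except with probability $T^{-18}$, every clean sample has

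$$\lambda_t\le\lambda^*:=C\ell(u+pW).$$

Let $\psi_t$ be $\phi_t$ with the coordinates in $B$ removed, and set

$$G=\frac1N\sum_{t\text{ clean}}\psi_t\psi_t^\top,\qquad\Sigma=\frac1N\sum_{t\text{ clean}}\lambda_t\psi_t\psi_t^\top.$$

Cleanliness is independent of $\psi_t$, and

$$\mathbb E[\lambda_t\psi_{tj}^2\mid t\text{ clean}]=\gamma+(1-p)x_j+pW\le u+pW.$$

Apply (13) with $f$ equal to the indicator of cleanliness, and again with that indicator multiplied by $\min(1,\lambda_t/\lambda^*)$. We obtain

$$\|G-\chi I\|\le\tau,\qquad\Sigma_{jj}\le\chi(u+pW)+\tau\lambda^*,\qquad\|\Sigma\|\le\lambda^*\|G\|\le2\chi\lambda^*.$$

Thus $G$ is invertible, and the fitted coefficient of bin $j$ is conditionally unbiased. Its variance is $h^\top\Sigma h/(Ns^2)$, where $h=G^{-1}e_j$. Since $\|\chi h-e_j\|\le2\tau/\chi$,

$$\chi\sqrt{h^\top\Sigma h}\le\sqrt{\Sigma_{jj}}+\frac{2\tau}\chi\sqrt{2\chi\lambda^*}\le(1+C\epsilon)\sqrt{\chi(u+pW)}.$$

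The variance in block $q$ is therefore at most $(1+C\epsilon)(u+p_qW)/(N\rho_q)$. By a union bound, this holds in all usable blocks with the required probability.

It remains to combine the blocks. The logistic function $p(z)$ satisfies $dp=p(1-p)\,dz$. The functions $\ln p$ and $\ln(p(1-p))$ are 1-Lipschitz in $z$, and $(1-p)^b$ is nonincreasing.

The usable blocks are $q=1,\dots,q^*$ for some $q^*\ge1$. We have $(1-p_1)^{b+1}\ge1-2\epsilon$. We also have $(1-p_{q^*+1})^{b+1}\le\epsilon$, either because the next block is unusable or because $z_{Q+1}\ge\ln(1/\epsilon)$. Comparing each term with an integral over an adjacent grid interval gives

$$\epsilon\sum_{q\le q^*}\rho_q\ge e^{-\epsilon}\int_{p_1}^{p_{q^*+1}}(1-p)^b\,dp\ge\frac{1-4\epsilon}{b+1},$$

$$\epsilon\sum_{q\le q^*}p_q\rho_q\le e^{2\epsilon}\int_0^1p(1-p)^b\,dp\le\frac{e^{2\epsilon}}{(b+1)^2}.$$

The blocks are conditionally independent, so the weighted average has variance at most

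$$(1+C\epsilon)\,\frac{\sum_{q\le q^*}\rho_q(u+p_qW)}{N\big(\sum_{q\le q^*}\rho_q\big)^2}.$$

The two preceding estimates give the stated bound. $\square$

*Proof of Theorem 3.* The scheme has three stages. The first two learn the approximate ranking of the peaks, and the third measures them. All pulses are drawn in advance.

*Stage 1.* Fire one isolated pulse, which gives counts $Y_i\sim\text{Poisson}(m_i)$ with $m_i=x_i+\gamma$. This takes $n\le\epsilon T$ samples. Except with probability $T^{-12}$, Poisson tail bounds give

$$|Y_i-m_i|\le C(\sqrt{m_i\ell}+\ell)\qquad\text{for all }i.$$

For suitable absolute constants $C_1$ and $C_2$, this has two consequences. First, $x_i$ lies in the interval $J_i$ with center $Y_i-\gamma$ and radius $C_1\ell\sqrt{Y_i+1}$. Second, the estimate $\tilde x_i=\max(Y_i-\gamma,0)$ satisfies

$$|\tilde x_i-x_i|\le\epsilon\max(x_i,\theta)\qquad\text{for all }i \tag{14}$$

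at the level $\theta=\theta_0:=C_2\ell\epsilon^{-2}\sqrt{1+\gamma}$.

*Stage 2.* Perform $L=\lceil2\log_2T\rceil$ rounds. Each uses $P=\lceil C\ell\rceil$ fresh sweeps of size $N_0$, where $N_0$ is the largest multiple of $2n$ with $LPQ(N_0+n)\le\epsilon T$. Since $\Lambda\le\ell$, we have $N_0\ge\epsilon^2T/(C\ell^3)$. This is large enough for Lemma 1.

In round $r=0,\dots,L-1$, put $\theta=\theta_r=2^{-r}\theta_0$ and $B=\{i:\tilde x_i\ge2\theta+\gamma\}$. For each $j$ with $\tilde x_j<2\theta$, replace $\tilde x_j$ by the median of the $P$ estimates $\hat x_j(B)$, clipped to $[0,3\theta]$.

Suppose that (14) holds at the start of a round with $\theta>\delta/6$. Then every $i\in B$ has $x_i\ge(\theta+\gamma)/2$, so $|B|\le k$. Every $i\notin B$ has $x_i\le3(\theta+\gamma)$, and every updated bin has $x_j\le3\theta$. Lemma 1 therefore applies with $u=3(\theta+\gamma)$, and $(b+1)u+W\le6V(\theta)$.

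Since $V(\theta)/\theta^2\le36V(\delta)/\delta^2$, the resulting variance is at most

$$\frac{C\ell^3}{\epsilon T}V(\theta)\le\frac C{C_0}\epsilon^2\theta^2.$$

For large $C_0$, Chebyshev's inequality shows that each sweep has error at most $\epsilon\theta/2$ with probability at least $3/4$. The median has this accuracy except with probability $T^{-12}$. Bins that are not updated have $x_i\ge\theta$, so their error is already at most $\epsilon x_i$. Thus (14) passes from $\theta$ to $\theta/2$.

The definition of $\delta$ implies $\delta\ge\max(1,\sqrt\gamma)/T$, so $\theta_L\le\delta/6$. Hence (14) reaches the first level $\theta^*=\theta_r$ that is at most $\delta/6$.

Later rounds need not be accurate. However, they leave the bins with $\tilde x_i\ge2\theta^*$ unchanged. Every other bin has $x_i\le3\theta^*$, and its estimate stays in $[0,3\theta^*]$. Except with probability $(1+nL)T^{-12}$, every bin therefore ends with

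$$|\tilde x_i-x_i|\le\epsilon x_i\qquad\text{or}\qquad\max(x_i,\tilde x_i)\le\delta/2. \tag{15}$$

Note that the procedure itself does not use $\delta$.

*Stage 3.* Perform one sweep whose size $N$ is the largest multiple of $2n$ with $Q(N+n)\le(1-2\epsilon)T$. Then $\epsilon/N\le(1+C\epsilon)\Lambda/T$. For each $j$, put $B_j=\{i:\tilde x_i>\tilde x_j+\gamma\}$. Obtain $\hat x_j$ by projecting $\hat x_j(B_j)$ first onto $[0,2\tilde x_j]$ and then onto $J_j$.

Assume that the first two stages succeeded. If $x_j<\delta$, the first projection lands in $[0,3\delta]$. The second moves toward $x_j$ without passing it. This proves the last assertion of the theorem.

If $x_j\ge\delta$, put $u=x_j+\gamma$ and $\beta=(1+\epsilon)/(1-\epsilon)$. By (15), bins in $B_j$ have $x_i\ge u/\beta$, and all other bins have $x_i\le\beta u$. Thus Lemma 1 applies, and $V_j(x;B_j)\le\beta V_j(x)$. Both projection intervals contain $x_j$, so neither projection increases the error.

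Let $\mathcal G$ be the event that the first two stages succeed and that the final pulses satisfy the conclusion of Lemma 1 for this $j$. It does not involve the final counts. Therefore

$$\mathbb E\big[(\hat x_j-x_j)^2\mathbf 1_{\mathcal G}\big]\le(1+C\epsilon)\Lambda V_j(x)/T.$$

The complement of $\mathcal G$ has probability at most $T^{-6}$. Since $\hat x_j\in J_j$ always, $\mathbb E(\hat x_j-x_j)^4\le C\ell^4(m_j+1)^2$. By the Cauchy–Schwarz inequality, the complement contributes at most $C\ell^2(m_j+1)T^{-3}$. This is at most $\epsilon V_j(x)/T$, because $m_j\le V_j(x)$ and $1\le T\delta\le TV_j(x)$. This proves (12). $\square$

## VI. COMPARISON WITH FIXED-RATE PULSING

We now pass from single peaks to the whole spectrum. Define

$$\mathcal T(x)=\Big(\sum_j\sqrt{v_j(x)}\Big)^2,\qquad\|x\|_q=\Big(\sum_jx_j^q\Big)^{1/q}.$$

The time needed to reach a small summed root-mean-square error is proportional to $\mathcal T(x)$. A conventional instrument has $\mathcal T(x)=n\|x\|_{1/2}$.

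**Theorem 4.** *Let $\gamma=0$ and $x\ne0$.*

*(a) Every family of schemes, with or without feedback, has $\mathcal T(x)\ge\|x\|_{1/3}$.*

*(b) The harmonic rule has $\mathcal T(x)\le H_n\|x\|_{1/3}$. A mixture of rates and an estimator tuned to $x$ achieve $\mathcal T(x)\le C\|x\|_{1/3}$.*

*(c) Let $2\le k\le n$, with $x_j=j^{-3}$ for $j\le k$ and $x_j=0$ otherwise. The harmonic rule has $\mathcal T(x)\le\frac32H_nH_k^2$. Independent Bernoulli($p$) pulses have $\mathcal T(x)\ge k^{2/3}/(C\ln k)$ for every $p\in(0,1]$ and every estimator.*

*Proof.* (a) We may assume that all $v_j$ are finite. Hölder's inequality and (5) give

$$\sum_{j\in S}x_j^{1/3}=\sum_{j\in S}(x_j/v_j)^{1/3}\,v_j^{1/3}\le\Big(\sum_j\sqrt{v_j}\Big)^{2/3}.$$

(b) The first bound follows from (9) and $\min(x_i,x_j)\le x_i^{1/3}x_j^{2/3}$.

For the second, label the bins so that $x_1\ge x_2\ge\cdots$, with $x_j=0$ for $j>n$. This is harmless because the law of a Bernoulli window is invariant under permutations. For $s\ge0$, put $Z_s=\sum_{r\ge s}2^rx_{2^r}$. Spend a fraction $\omega_s\propto(4^sZ_s)^{1/3}$ of the time on a fixed typical Bernoulli train of rate $p=2^{-s-1}$.

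Estimate the empty bins by zero. For an occupied bin with $2^s\le j<2^{s+1}$, use the window-average estimator from the proof of Theorem 2 on segment $s$. Replace $\mu$ by the Bernoulli window law, and use the weights

$$w(R)=\frac{\mathbf 1_{R\cap[j-1]=\emptyset}\,(\mathbf 1_{j\in R}-p)}{p(1-p)^j}.$$

Then $\mathbb E\,w(R)x(R)=x_j$. Since $(1-p)^j\ge1/4$,

$$\mathbb E\,w(R)^2x(R)\le\frac{x_j/p+\sum_{i>j}x_i}{(1-p)^j}\le12Z_s.$$

Hence $v_j\le12Z_s/\omega_s$, and so $\mathcal T\le12\big(\sum_s(4^sZ_s)^{1/3}\big)^3$. Subadditivity of the cube root gives

$$\sum_s(4^sZ_s)^{1/3}\le\sum_r(2^rx_{2^r})^{1/3}\sum_{s\le r}4^{s/3}\le C\sum_r2^rx_{2^r}^{1/3}\le C\sum_jx_j^{1/3}.$$

(c) The upper bound follows from (7) and (9). For the lower bound, (8) gives $v_j\ge1/\mathbb E[\mathbf 1_{j\in R}/x(R)]$, where $R$ is a Bernoulli($p$) subset of $[n]$. In particular, $v_1\ge1/p$. This settles the case $p\le k^{-2/3}\ln k$, and also the case of bounded $k$.

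Otherwise, put $r=\lceil3\ln k/p\rceil\le k/2$. If $R$ meets $[r]$, then $x(R)\ge r^{-3}$. So for $k/2<j\le k$,

$$\mathbb E[\mathbf 1_{j\in R}/x(R)]\le p\big(r^3+k^3(1-p)^r\big)\le C\ln^3k/p^2.$$

It follows that $\mathcal T\ge k^2p^2/(C\ln^3k)\ge k^{2/3}/(C\ln k)$. $\square$

## VII. DISCUSSION

Theorem 4 shows that the best acceleration over conventional TOFMS, measured by $\mathcal T$, is of order $n\|x\|_{1/2}/\|x\|_{1/3}$. For $k$ comparable peaks, this confirms the factor $n/k$ predicted in [5] and shows that feedback cannot improve its order. For widely varying abundances, choosing a single rate is not enough. In the example of Theorem 4(c) with $k=n$, the harmonic rule is within a factor $3/2$ of every possible instrument. Every fixed rate is slower by a factor of order at least $n^{2/3}/\ln^4n$.

The reason is that the peak of rank $r$ benefits from firing about once every $r$ slots. At that rate, a constant fraction of its ions arrive clear of all stronger species. The budget (5) then charges rank $r$ a share of about $1/r$ of the acquisition when abundances fall quickly. Serving all ranks at once costs the sum of these shares, which is $H_n$.

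The results have several limitations. The model omits detector saturation, timing jitter, and a minimum interval between pulses. Theorem 3 holds for each fixed spectrum, with the error averaged over the random train. Its logarithmic factors are large, and we have not tested the scheme numerically. Finally, the factor $H_n$ is optimal even with feedback, but the single-peak bound of Theorem 1(c) assumes none. How much feedback can help when only one peak is of interest remains open.
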